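\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Noise}{Noise}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Optimal Robertson-type Uncertainty Principle and Non-commutative Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N\ge2$ self-adjoint $n\times n$ matrices $A_h$ and a state $\rho$. Robertson's lower bound for their generalized variance is zero for odd $N$. We prove
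$$
\det\{\Cov_\rho(A_h,A_j)\}\ \ge\ \Delta\Big\{-\frac i2\sqrt\rho\,[A_h,A_j]\sqrt\rho\Big\},
$$
where $\Delta$ plays the role of a determinant for non-commuting entries. This contains Robertson's inequality. It is the best bound depending only on these entries, if the Hilbert space is allowed to grow. For faithful $\rho$ it is positive exactly when the matrix of commutators has full non-commutative rank, and this is the generic case for every $N\le n^2-1$, even or odd.

The same condition decides whether the noise of unbiased joint measurements has generalized variance bounded away from zero. In the worst case over states we also prove a converse. The commutators determine the least such variance exactly for $N=2$, and asymptotically for sums over many particles. In general they determine it up to a factor that depends on $N$ and logarithmically on a ratio of volumes, but not on $n$. For $N\ge3$ that factor cannot be replaced by a constant.
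\smallskip

\noindent{\sl Mathematics Subject Classification.} Primary 81S07, 15A45; Secondary 81P15, 13A50.

\noindent{\sl Key words and phrases.} Generalized variance, uncertainty principle, non-commutative rank, joint measurement, quantum Fisher information.
\end{abstract}

\section{Introduction}

To a tuple $A=(A_1,\dots,A_N)$ of self-adjoint $n\times n$ matrices and a density matrix $\rho$ one attaches two real matrices,
\begin{align*}
\Cov_\rho(A)&:=\{{\rm Re}\Tr(\rho A_hA_j)-\Tr(\rho A_h)\Tr(\rho A_j)\},\\
\Omega_\rho(A)&:=\Big\{-\frac i2\Tr(\rho[A_h,A_j])\Big\}.
\end{align*}
The first is a Gram matrix. Its determinant, the \emph{generalized variance}, is therefore a squared volume. Robertson \cite{Rob} proved
\begin{equation}\label{rob}
\det\Cov_\rho(A)\ge\det\Omega_\rho(A).
\end{equation}
Since $\Omega_\rho(A)$ is antisymmetric, (\ref{rob}) says nothing for odd $N$.

Gibilisco, Imparato and Isola \cite{GII} observed that no inequality of this kind seemed to be available in the odd case, and they turned to commutators with the state. For faithful $\rho$, and for the quantum Fisher information of any regular symmetric normalized operator monotone function $f$, they obtained the \emph{dynamical} uncertainty principle (see also \cite{And,GHP})
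\begin{equation}\label{dyn}
\det\Cov_\rho(A)\ge\det\Big\{\frac{f(0)}2\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\Big\}.
\end{equation}
This bound does not see the commutators $[A_h,A_j]$. For the three Pauli matrices in the maximally mixed state, both (\ref{rob}) and (\ref{dyn}) give zero. The failure of (\ref{rob}) in odd dimension is still noted in recent work \cite{HC,Chen}.

Our aim is to determine what the commutators $[A_h,A_j]$ imply for the generalized variance, for every $N$. The starting point is that the matrix
$$
\begin{pmatrix}0&z&-y\\-z&0&x\\y&-x&0\end{pmatrix}
$$
is singular for commuting variables, but invertible over the free skew field. It is the standard example of a gap between rank and \emph{non-commutative rank} \cite{GGOW}. The odd case is lost in (\ref{rob}) because expectations are taken before the determinant. We keep the entries as operators,
$$
C_\rho(A):=\Big\{-\frac i2\sqrt\rho\,[A_h,A_j]\sqrt\rho\Big\},
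$$
and define a function $\Delta$ of such arrays for which
\begin{equation}\label{new}
\det\Cov_\rho(A)\ge\Delta(C_\rho(A))\ge\det\Omega_\rho(A).
\end{equation}
We prove the following.

\begin{enumerate}
\item[1)] No larger function of $C_\rho(A)$ is a lower bound, if arrays are identified with their extensions by zero to larger spaces.
\item[2)] For faithful $\rho$, the bound is positive exactly when $\{[A_h,A_j]\}$ has full non-commutative rank. This holds for generic $A$ whenever $2\le N\le n^2-1$, and for larger $N$ the generalized variance itself vanishes. For pure states $\Delta$ is Robertson's determinant, so the gain in the odd case is an effect of mixing.
\item[3)] For faithful $\rho$, the same rank condition is necessary and sufficient for the noise of unbiased joint measurements of $A$ to have determinant bounded away from zero.
\item[4)] In the worst case over states, the least noise determinant $\cE$ is controlled from both sides by a function $\Gamma$ of the commutators:
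$$
\Gamma\le\cE\le\Gamma\cdot\big[N^3\big(29+8\log_2(v/\Gamma)\big)\big]^N,\qquad v:=\max_\sigma\det\Cov_\sigma(A).
$$
The lower bound is exact for $N=2$, and asymptotically exact for sums over many particles. For $N\ge3$ no inequality $\cE\le K_N\Gamma$ holds for all $n$.
\end{enumerate}

Several ingredients have a history. For $N=2$, (\ref{new}) is the trace-norm relation of Nagaoka and Hayashi (see \cite{Nag,Oza,YKMK}), and $\cE\ge\Gamma$ follows from an inequality of Janssens \cite{Jan}. The semidefinite program inside $\Delta$ is of the kind used for the Nagaoka--Hayashi bound \cite{CSLA}. The closest work we know is by Chen, Wang and Yuan \cite{CWY}. They use such a program, and also decompositions of $\rho$ into sub-ensembles, to bound weighted traces of error matrices, and they remark that the decompositions refine Robertson's relation. Our contribution concerns the determinant: the optimal bound, the criterion for its positivity, and the converse. Non-commutative rank enters through \cite{GGOW,DM}, and the infimum defining $\Delta$ is modelled on the capacity of Gurvits \cite{Gur}. Further sources are named where they are used.

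Section \ref{prel} collects the preliminary notions, and Section \ref{delta} introduces $\Delta$. The main theorems are stated in Section \ref{thms} and proved in Section \ref{proofs}. Section \ref{rel} compares them with (\ref{rob}) and (\ref{dyn}), and gives cases of equality and a formula for $N=3$. Three appendices contain the constructions.

\section{Arrays, joint measurements and non-commutative rank}\label{prel}

We write $M_n$ for the complex $n\times n$ matrices and $M_{n,sa}$ for the self-adjoint ones. States need not be faithful unless this is said. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. Throughout, $N\ge2$. For $x\in\R^N$ put $A(x):=\sum_hx_hA_h$, and for a real matrix $g$ put $(gA)_h:=\sum_jg_{hj}A_j$. The group $SL_N$ is real.

An \emph{array} is an $N\times N$ matrix with entries in $M_{n,sa}$, regarded as an operator on $\C^N\otimes\C^n$. It is \emph{symmetric} if $S_{hj}=S_{jh}$ and \emph{skew} if $C_{hj}=-C_{jh}$. Every self-adjoint operator on $\C^N\otimes\C^n$ is uniquely $S+iC$ with $S$ symmetric and $C$ skew, and the two parts are orthogonal for the trace. We put
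$$
\langle T,C\rangle:=\sum_{h,j}\Tr(T_{hj}C_{hj}),\qquad C(x,y):=\sum_{h,j}x_hy_jC_{hj}.
$$
Note that $C_\rho(gA)=gC_\rho(A)g^T$.

\begin{definition}
A \emph{measurement} $M=(Y,W)$ consists of commuting self-adjoint operators $Y_1,\dots,Y_N$ on a Hilbert space and an isometry $W$ from $\C^n$ into their common domain. Its \emph{bias} and \emph{error operators} with respect to $A$ are
$$
b_h:=A_h-W^*Y_hW,\qquad E_h:=Y_hW-WA_h.
$$
If $b=0$ we call $M$ a \emph{joint measurement} of $A$, and set
$$
\Noise_\rho(M):=\{{\rm Re}\Tr(\rho E_h^*E_j)\}.
$$
\end{definition}

By Naimark's theorem, measurements are the positive operator valued measures (POVMs) on $\R^N$ with finite second moments. For a joint measurement we have $W^*E_h=0$ and
\begin{equation}\label{EE}
E_h^*E_j=(Y_hW)^*(Y_jW)-A_hA_j,
\end{equation}
where the first term is symmetric in $h,j$. Hence the outcomes have covariance $\Cov_\rho(A)+\Noise_\rho(M)$.

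Performing $M'$ with probability $1-q$ and $M''$ with probability $q$ gives a \emph{mixture}. Its bias and its products $E_h^*E_j$ are the corresponding convex combinations.

\begin{lemma}\label{elem}
If $\|B(x)\|\le\beta$ for all unit $x$, then $B$ has a joint measurement with $\|Y(x)W\|\le\sqrt N\beta$ for all unit $x$. We call it \emph{elementary}.
\end{lemma}
\begin{proof}
Let $du$ be the uniform probability on the unit sphere. Use the POVM $(1+B(u)/\beta)\,du$ with outcome $N\beta u$.
\end{proof}

\begin{definition}
With infima over the joint measurements of $A$, and maxima over all states,
$$
\cE_\rho(A):=\inf_M\det\Noise_\rho(M),\qquad \cE(A):=\inf_M\max_\sigma\det\Noise_\sigma(M).
$$
\end{definition}

We need the following result, which combines Theorem 1.4 of \cite{GGOW} and Theorem 1.8 of \cite{DM}.

\begin{theorem}\label{nc}
For $B_1,\dots,B_r\in M_N$ the following are equivalent:
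\begin{enumerate}
\item[(i)] $\sum_at_aB_a$ is invertible over the free skew field in the variables $t_a$;
\item[(ii)] $\dim\sum_aB_aU\ge\dim U$ for every subspace $U\subset\C^N$;
\item[(iii)] $\det\sum_aB_a\otimes X_a\ne0$ for some $X_1,\dots,X_r\in M_{N-1}$.
\end{enumerate}
\end{theorem}

Let $\sigma_1,\dots,\sigma_r$ be states forming a basis of $M_n$. We say that $\{[A_h,A_j]\}$ has \emph{full non-commutative rank} if these conditions hold for $B_a=\Omega_{\sigma_a}(A)$. By (ii), the choice of basis is irrelevant.

\section{The function $\Delta$ and its properties}\label{delta}

\begin{definition}
A skew array $T$ is \emph{admissible} if $iT\le1$. For a skew array $C$ set
$$
\nu(C):=\max_{T\text{ admissible}}\langle T,C\rangle,\qquad
\Delta(C):=\inf_{g\in SL_N}\Big(\frac{\nu(gCg^T)}N\Big)^N.
$$
Set also $\mathcal K(C):=\big\{\{\Tr S_{hj}\}:\ S\text{ symmetric},\ S+iC\ge0\big\}$.
\end{definition}

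The function $\nu$ is invariant under orthogonal $g$. Hence $\Delta(gCg^T)=(\det g)^2\Delta(C)$ for every invertible real $g$, as for a determinant. In general $\Delta(-C)\ne\Delta(C)$.

\begin{proposition}\label{dual}
One has
$$
\nu(C)=\min_{V\in\mathcal K(C)}\Tr V,\qquad \Delta(C)=\inf_{V\in\mathcal K(C)}\det V.
$$
\end{proposition}
\begin{proof}
The self-adjoint operators orthogonal to all symmetric arrays are the $iT$ with $T$ skew, and
$$
\Tr\big((1-iT)(S+iC)\big)=\Tr S-\langle T,C\rangle.
$$
So the minimum of $\Tr S$ subject to $S+iC\ge0$ and the maximum defining $\nu$ are dual semidefinite programs. Both are strictly feasible: take for $S$ a large multiple of $1$, and $T=0$. The first formula follows.

For the second, use $\mathcal K(gCg^T)=g\mathcal K(C)g^T$ and the identity
\begin{equation}\label{amgm}
(\det V)^{1/N}=\inf_{g\in SL_N}\frac1N\Tr(gVg^T),\qquad V\ge0.\qedhere
\end{equation}
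\end{proof}

\begin{lemma}\label{gram}
Let $Z_1,\dots,Z_N$ be linear maps from $\C^n$ to a Hilbert space such that
$$
Z_h^*Z_j-Z_j^*Z_h=2iC_{hj}.
$$
Then $\{{\rm Re}\Tr Z_h^*Z_j\}\in\mathcal K(C)$. Every element of $\mathcal K(C)$ arises in this way, with $\C^{nN}$ as target.
\end{lemma}
\begin{proof}
The positive operators on $\C^N\otimes\C^n$ are exactly the block matrices $\{Z_h^*Z_j\}$.
\end{proof}

\begin{lemma}\label{pairs}
One has $\nu(C)\ge\frac2{N-1}\sum_{h<j}\|C_{hj}\|_1$. For $N=2$ equality holds, and $\Delta(C)=\|C_{12}\|_1^2$.
\end{lemma}
\begin{proof}
The array $T_{hj}=\sgn(C_{hj})/(N-1)$ has norm at most $1$, so it is admissible. For $N=2$, admissibility means $\|T_{12}\|\le1$, and $SL_2$ acts trivially on skew arrays.
\end{proof}

\begin{lemma}\label{degen}
Suppose that $C(x,y)=0$ for all $x\in U$, $y\in U'$, where $U,U'\subset\R^N$ are subspaces with $\dim U+\dim U'>N$. Then there are $g_t$ with $\det g_t\to\infty$ and $g_tCg_t^T$ bounded as $t\to\infty$. In particular $\Delta(C)=0$.
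\end{lemma}
\begin{proof}
Put $U_0=U\cap U'$ and $U_1=U+U'$. Since $C$ is skew, it vanishes on $U_0\times U_1$. Let $g_t$ be $e^t$ on $U_0$, the identity on $U_1\ominus U_0$, and $e^{-t}$ on $U_1^\perp$. The blocks of $C$ that would grow are zero, and $\det g_t=e^{t(\dim U+\dim U'-N)}$.
\end{proof}

\section{Volume theorems for commutators}\label{thms}

Let $A_1,\dots,A_N\in M_{n,sa}$ be arbitrary.

\begin{theorem}\label{main}
For every state $\rho$,
$$
\det\Cov_\rho(A)\ge\Delta(C_\rho(A)),\qquad \cE_\rho(A)\ge\Delta(-C_\rho(A)).
$$
Moreover, if $\rho=\sum_ap_a\rho_a$ is a finite mixture of states and $X_a\in M_k$ are contractions, then
\begin{equation}\label{block}
\Delta(\pm C_\rho(A))\ge\Big|\det\sum_ap_a\,\Omega_{\rho_a}(A)\otimes X_a\Big|^{1/k}.
\end{equation}
\end{theorem}

The trivial mixture with $k=1$ gives (\ref{rob}).

\begin{theorem}\label{opt}
Let $\rho\in M_n$ be a faithful state and $C$ a skew array. Consider all tuples $A'$ on spaces $\C^n\oplus\C^m$ such that $C_{\rho\oplus0}(A')=C\oplus0$. Their covariance matrices in the state $\rho\oplus0$ form exactly the set $\mathcal K(C)$. The infimum of their generalized variances is $\Delta(C)$.
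\end{theorem}

\begin{theorem}\label{pos}
For a faithful state $\rho$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Delta(C_\rho(A))>0$;
\item[(b)] there are no subspaces $U,U'\subset\R^N$ with $\dim U+\dim U'>N$ such that $[A(x),A(y)]=0$ for all $x\in U$, $y\in U'$;
\item[(c)] $\{[A_h,A_j]\}$ has full non-commutative rank;
\item[(d)] $\cE_\rho(A)>0$;
\item[(e)] $\cE(A)>0$.
\end{enumerate}
If $N\le n^2-1$, they hold for all $A$ outside a proper real algebraic subset of $(M_{n,sa})^N$. For such $A$ the right side of (\ref{block}) can be made positive with $k=2$.
\end{theorem}

For the converse, define
$$
\Gamma(A):=\inf_{g\in SL_N}\Big(\frac1N\max_\sigma\|g\,\Omega_\sigma(A)g^T\|_1\Big)^N,\qquad v(A):=\max_\sigma\det\Cov_\sigma(A).
$$
The first quantity depends only on the commutators. One may read $v/\Gamma$ as the squared number of Planck cells available to $A$. For $X\in M_n$ let $X^{(\ell)}$ be the sum of its $\ell$ one-site copies on $(\C^n)^{\otimes\ell}$.

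\begin{theorem}\label{conv}
\begin{enumerate}
\item[(i)] One has $\Gamma(A)\le v(A)$ and
$$
\Gamma(A)\le\cE(A)\le\Gamma(A)\Big[N^3\Big(29+8\log_2\frac{v(A)}{\Gamma(A)}\Big)\Big]^N,
$$
where the right side means $0$ if $\Gamma(A)=0$.
\item[(ii)] If $N=2$, then $\cE(A)=\Gamma(A)=\frac14\|[A_1,A_2]\|^2$.
\item[(iii)] For every $N$, $\ \lim_{\ell\to\infty}\ell^{-N}\cE(A^{(\ell)})=\Gamma(A)$.
\item[(iv)] If $N\ge3$, there is no constant $K$ such that $\cE(A)\le K\Gamma(A)$ for all $n$ and $A$.
\end{enumerate}
\end{theorem}

In (iii) the worst case is taken over all states of the $\ell$ particles, entangled ones included. We do not claim that the powers of $N$ and of the logarithm in (i) are optimal.

\section{Proof of the main results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Put $C=C_\rho(A)$. Lemma \ref{gram} with $Z_h=(A_h-\Tr\rho A_h)\sqrt\rho$ gives $\Cov_\rho(A)\in\mathcal K(C)$. With $Z_h=E_h\sqrt\rho$ it gives $\Noise_\rho(M)\in\mathcal K(-C)$, by (\ref{EE}). Proposition \ref{dual} now yields the first two inequalities.

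Let $F_a=p_a\rho^{-1/2}\rho_a\rho^{-1/2}$, with the inverse taken on the support of $\rho$. Then $F_a\ge0$, $\sum_aF_a\le1$, and $\Tr(F_aC_{hj})=p_a\Omega_{\rho_a}(A)_{hj}$. Let $J_a$ be the partial isometry in the polar decomposition of $\Omega_{\rho_a}(A)$. It is real and antisymmetric, so both arrays $\pm\sum_aJ_a\otimes F_a$ are admissible. Hence
\begin{equation}\label{ens}
\nu(\pm C)\ge\sum_ap_a\|\Omega_{\rho_a}(A)\|_1.
\end{equation}
Let $B$ be the $kN\times kN$ matrix in (\ref{block}). The arithmetic--geometric mean inequality for its singular values gives
$$
|\det B|^{1/kN}\le\frac{\|B\|_1}{kN}\le\frac{\nu(\pm C)}N.
$$
Replacing $A$ by $gA$ with $g\in SL_N$ does not change $\det B$. Take the infimum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Given $A'$, restrict the maps $(A'_h-\Tr(\rho\oplus0)A'_h)\sqrt{\rho\oplus0}$ to $\C^n$. Lemma \ref{gram} shows that the covariance lies in $\mathcal K(C)$.

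Conversely, represent $V\in\mathcal K(C)$ by maps $Z_h:\C^n\to\C^{nN}$ as in that lemma, and put
$$
A'_h:=\begin{pmatrix}0&\rho^{-1/2}Z_h^*\\Z_h\rho^{-1/2}&0\end{pmatrix}.
$$
These observables have mean zero, and $\sqrt{\rho\oplus0}\,A'_hA'_j\sqrt{\rho\oplus0}=Z_h^*Z_j\oplus0$. So they have array $C\oplus0$ and covariance $V$. The last assertion is Proposition \ref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
\emph{The lower bound in (i).} Let $M$ be a joint measurement. By Proposition \ref{dual} and (\ref{ens}), applied to $gA$,
$$
\Tr(g\Noise_\sigma(M)g^T)\ge\|g\Omega_\sigma(A)g^T\|_1.
$$
The set $\mathcal G=\{G>0:\det G\ge1\}$ of real matrices is convex. The states form a compact convex set, and $\Tr(G\Noise_\sigma(M))$ is linear in each variable. By (\ref{amgm}) and the minimax theorem,
$$
\max_\sigma(\det\Noise_\sigma(M))^{1/N}=\inf_{G\in\mathcal G}\max_\sigma\frac1N\Tr(G\Noise_\sigma(M))\ge\Gamma(A)^{1/N}.
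$$

\emph{The upper bound in (i).} If $v=0$, then $A(x)$ is a scalar for some $x\ne0$. This combination can be reported without noise, so $\cE=\Gamma=0$. Suppose $v>0$.

The quantities $\Gamma,\cE,v$ are unchanged by adding scalars to the $A_h$, and they are multiplied by $(\det g)^2$ under $A\mapsto gA$. So we may assume that a state $\sigma_0$ attaining $v$ has mean $0$ and covariance $I$. Then $v=1$. For any state $\sigma$, the derivative of $\log\det\Cov_{(1-t)\sigma_0+t\sigma}(A)$ at $t=0$ is $\Tr(\sigma\sum_hA_h^2)-N$, and it cannot be positive. Thus $\sum_hA_h^2\le N$, and therefore
\begin{equation}\label{norm}
\|A(x)\|\le\sqrt N|x|,\qquad \|\Omega_\sigma(A)\|_1\le\Tr\Cov_\sigma(A)\le N.
\end{equation}
In particular $\Gamma\le1=v$.

Fix $\gamma\in(\Gamma,1]$, or $\gamma=1$ if $\Gamma=1$. There is $g$ with $\det g=\gamma^{-1/2}$ and $\max_\sigma\|g\Omega_\sigma(A)g^T\|_1\le N$. By the singular value decomposition, after an orthogonal change of $A$ we may take
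$$
g={\rm diag}(e^{t_1},\dots,e^{t_N}),\qquad \sum_ht_h=\tau:=\tfrac12\log(1/\gamma)\ge0.
$$
An entry of a real antisymmetric matrix is at most half its trace norm in absolute value. Using this for $\Omega_\sigma(A)$ and for $g\Omega_\sigma(A)g^T$, we get
\begin{equation}\label{ent}
\|[A_h,A_j]\|\le Ne^{-\max(0,\,t_h+t_j)}.
\end{equation}

The numbers $t_h$ may be much larger than $\tau$, so we shorten them. For $r>0$ let
$$
m(r):=\#\{h:t_h>r\}-\#\{h:t_h<-r\}.
$$
Then $\int_0^\infty m=\tau$. Hence there is $r_0\ge0$ such that $\int_\Lambda m=\tau$ for the set $\Lambda=\{r\le r_0:m(r)\ge1\}$. Its measure satisfies $|\Lambda|\le\tau$. The function $\theta(t):=\sgn(t)\,|\Lambda\cap(0,|t|)|$ is odd, non-decreasing and $1$-Lipschitz. Therefore
$$
\sum_h\theta(t_h)=\tau,\qquad|\theta(t_h)|\le\tau,\qquad\theta(t_h)+\theta(t_j)\le\max(0,t_h+t_j).
$$

Put $B_h:=e^{\theta(t_h)}A_h$. By (\ref{norm}) and (\ref{ent}), for unit vectors $x,y$,
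$$
\|[B(x),B(y)]\|\le N^2,\qquad\|B(x)\|\le Ne^\tau.
$$
Proposition \ref{dil}, with $\delta=N^2$ and $D=Ne^\tau$, gives
$$
\cE(A)=\gamma\,\cE(B)\le\gamma\big[N^3(29+8\log_2(1/\gamma))\big]^N.
$$
Now let $\gamma$ decrease to $\Gamma$.

\emph{The other parts.} For $N=2$ the value of $\Gamma$ is immediate, and the upper bound in (ii) is Proposition \ref{two}.

For (iii), product states show that $\cE(A^{(\ell)})\ge\Gamma(A^{(\ell)})\ge\ell^N\Gamma(A)$. For the opposite bound, apply Proposition \ref{macro} to $gA$ with $g\in SL_N$, use $\det V\le(\Tr V/N)^N$, and take the infimum over $g$.

Part (iv) is proved in Appendix C.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Lemma \ref{degen} gives (a)$\Rightarrow$(b).

(b)$\Rightarrow$(c). Put $B_a=\Omega_{\sigma_a}(A)$ and $d(U)=\dim U-\dim\sum_aB_aU$. Suppose that (c) fails, and let $U\subset\C^N$ maximize $d$. Then $d(U)>0$. The $B_a$ are real, so $d(\bar U)=d(U)$. Moreover
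$$
d(U+\bar U)+d(U\cap\bar U)\ge d(U)+d(\bar U).
$$
So $U+\bar U$ is also a maximizer. It is the complexification of a real subspace $U_0$. Let $U'$ be the orthogonal complement of $\sum_aB_aU_0$ in $\R^N$. Then $\dim U_0+\dim U'>N$. Also $\Tr(\sigma_a[A(x),A(y)])=0$ for all $a$, $x\in U_0$ and $y\in U'$. This contradicts (b).

(c)$\Rightarrow$(a) and (d). Take the $X_a$ of Theorem \ref{nc}, rescaled to be contractions. Since $\rho$ is faithful, for small $t>0$ we can write $\rho=t\sum_a\sigma_a+(1-rt)\sigma_0$ with $\sigma_0$ a state. With $X_0=0$, inequality (\ref{block}) gives $\Delta(\pm C_\rho(A))>0$. Now use Theorem \ref{main}.

The implication (d)$\Rightarrow$(e) is trivial.

(e)$\Rightarrow$(b). If (b) fails, apply Lemma \ref{degen} to the array $\{i[A_h,A_j]\}$. It gives $\Gamma(A)=0$, and then $\cE(A)=0$ by Theorem \ref{conv}(i).

Finally, Proposition \ref{generic} provides a linear map $\Phi:M_n\to M_2$ such that the polynomial $A\mapsto\det\{\Phi([A_h,A_j])\}$ is not identically zero. Write $\Phi=\sum_a\Tr(\sigma_a\,\cdot)X_a$. Wherever the polynomial is non-zero, the argument for (c)$\Rightarrow$(a) applies with $k=2$.
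\end{proof}

\section{Relation with the standard and the dynamical uncertainty principles}\label{rel}

\begin{proposition}
If $\rho$ is pure, then $\Delta(C_\rho(A))=\det\Omega_\rho(A)$.
\end{proposition}
\begin{proof}
Here $C=\Omega\otimes\rho$. The choice $S=|\Omega|\otimes\rho$ shows that $\nu(C)\le\|\Omega\|_1$. The normal form of antisymmetric matrices gives $\inf_{g\in SL_N}\|g\Omega g^T\|_1=N(\det\Omega)^{1/N}$. The opposite inequality is (\ref{block}).
\end{proof}

For mixed states the situation is different.

\begin{proposition}\label{eq}
The equality $\det\Cov_\rho(A)=\Delta(C_\rho(A))$ holds
\begin{enumerate}
\item[(i)] for the three Pauli matrices, in every state;
\item[(ii)] for any $N$ anticommuting self-adjoint unitaries, in the maximally mixed state.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $C=C_\rho(A)$. In both cases
\begin{equation}\label{pairwise}
\|C(x,y)\|_1^2=\det\Cov_\rho(A(x),A(y))\qquad\text{for all }x,y.
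\end{equation}
In case (ii) both sides are $1$ for orthonormal $x,y$, and bilinearity does the rest. In case (i) let $r$ be the Bloch vector and $w=x\times y$. The matrix $C(x,y)=\sqrt\rho A(w)\sqrt\rho$ has trace $w\cdot r$ and determinant $-|w|^2(1-|r|^2)/4$. Also $\Cov_\rho(A)=I-rr^T$. So both sides equal $(w\cdot r)^2+|w|^2(1-|r|^2)$.

Let $g\in SL_N$. After a rotation, $g\Cov_\rho(A)g^T={\rm diag}(d_h^2)$ with $d_h\ge0$. Lemma \ref{pairs} and (\ref{pairwise}) give
$$
\nu(gCg^T)\ge\frac2{N-1}\sum_{h<j}d_hd_j\ge N(\det\Cov_\rho(A))^{1/N}.\qedhere
$$
\end{proof}

In the first odd case, $\Delta$ is a maximum of ordinary determinants. For a skew $3\times3$ array write $(C_1,C_2,C_3):=(C_{23},C_{31},C_{12})$.

\begin{proposition}\label{three}
For $N=3$,
$$
\Delta(C)=8\max_{T\text{ admissible}}\det\{\Tr(T_aC_b)\}.
$$
\end{proposition}
\begin{proof}
The matrices $P=\{\Tr(T_aC_b)\}$ form a compact convex set $\mathcal P$, invariant under left multiplication by $SO(3)$. For $g\in SL_3$ the cofactor formula gives
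$$
\nu(gCg^T)=2\max_{P\in\mathcal P}\Tr(Pg^{-1}).
$$
If $\det P>0$, the polar decomposition of $Pg^{-1}$ shows that this is at least $6(\det P)^{1/3}$. Hence $\Delta(C)\ge8d$, where $d=\max_{\mathcal P}\det$.

Suppose $d>0$, attained at $P_0$. Differentiating along segments gives $\Tr(PP_0^{-1})\le3$ on $\mathcal P$. The choice $g=d^{-1/3}P_0$ then yields $\Delta(C)\le8d$.

Suppose $d=0$. Small multiples of $C$ are admissible, so the $C_a$ are linearly dependent. Then $C$ vanishes on $U\times U$ for some plane $U$, and Lemma \ref{degen} applies.
\end{proof}

\begin{example}
Let $J=(J_1,J_2,J_3)$ be the spin $s>0$ matrices, and put
$$
G:=\{\Tr(\sqrt\rho J_a\sqrt\rho J_b)\}.
$$
Take $T_a=J_a$. By addition of angular momenta, the eigenvalues of $iT$ lie in $\{-s,1,s+1\}$. So $T/(s+1)$ and $-T/s$ are admissible, and
$$
\det\Cov_\rho(J)\ge\frac{\det G}{(s+1)^3},\qquad\cE_\rho(J)\ge\frac{\det G}{s^3}.
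$$
In the maximally mixed state the second bound is $((s+1)/3)^3$. It is attained by the coherent state POVM on the sphere with outcome $(s+1)u$, whose noise has trace $(s+1)^2-s(s+1)=s+1$ in every state.
\end{example}

\begin{remark}
The right sides of (\ref{rob}) and (\ref{dyn}) both vanish as soon as some $A(x)$ with $x\ne0$ commutes with $\rho$. This always happens when $N>n^2-n$, whereas Theorem \ref{pos} reaches $N=n^2-1$. On the other hand $\Delta=0$ for commuting observables, for which (\ref{dyn}) can be positive. Thus (\ref{new}) strengthens (\ref{rob}) and complements (\ref{dyn}).
\end{remark}

\begin{remark}
It is shown in \cite{GII} that Robertson's determinant does not bound the right side of (\ref{dyn}) from below. A lower bound is obtained by changing the commutators. For faithful $\rho$, define $L_h$ by $i[\rho,A_h]=\frac12(\rho L_h+L_h\rho)$. For $f(x)=(1+x)/2$ the Fisher information matrix is $\Cov_\rho(L)$, so
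$$
\det\Cov_\rho(A)\ge4^{-N}\det\Cov_\rho(L)\ge4^{-N}\Delta(C_\rho(L)).
$$

Lemma \ref{gram} also applies to a smooth family of isometries $u$, with $Z_h=(1-uu^*)\partial_hu$. The quantum metric is $\{{\rm Re}\Tr Z_h^*Z_j\}$ and the non-abelian Berry curvature is $F_{hj}=i(Z_h^*Z_j-Z_j^*Z_h)$. So $\Delta(-F/2)$ is the best pointwise lower bound for the determinant of the metric in terms of $F$, when the dimension of the ambient space is unrestricted. For bounds in terms of topological forms, including dimension three, see \cite{Pal}.
\end{remark}

\section{Appendix A: generic observables}

\begin{proposition}\label{generic}
If $2\le N\le n^2-1$, there are $A\in(M_{n,sa})^N$ and a linear map $\Phi:M_n\to M_2$ with $\det\{\Phi([A_h,A_j])\}\ne0$.
\end{proposition}
\begin{proof}
Write $N=r+2m$ with $1\le m\le n(n-1)/2$ and $0\le r\le\min(m,n-1)$. This is possible with $r\le1$ if $N\le n^2-n+1$, and with $m$ maximal otherwise. Choose $m$ pairs $k<l$ that include $(1,n),\dots,(r,n)$.

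Let $u_{kl}$ and $e_{ab}$ be the matrix units of $M_n$ and $M_2$. Our tuple consists of $u_{11},\dots,u_{rr}$ and, for each chosen pair, of the real and imaginary parts of $u_{kl}$. A complex change of basis multiplies the determinant by a non-zero number, so we may use $u_{kl},u_{lk}$ instead. Take $D={\rm diag}(d_1,\dots,d_n)$ with distinct entries, and
$$
\Phi(X):=\Tr(DX)\,1+t\sum_{i\le r}(X_{in}e_{12}+X_{ni}e_{21}).
$$
Order the diagonal units first. The matrix $\{\Phi([A_h,A_j])\}$ then has the form
$$
\begin{pmatrix}0&tB\\tB'&R+O(t)\end{pmatrix}.
$$
Here $R$ is the direct sum of the invertible blocks $(d_k-d_l)\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes1$. Row $i$ of $B$ has the entries $e_{12},-e_{21}$ at $u_{in},u_{ni}$, and zeros elsewhere. Column $i$ of $B'$ has the opposite entries. The Schur complement of the lower block is
$$
t^2\bigoplus_{i\le r}\frac{e_{11}-e_{22}}{d_i-d_n}+O(t^3).
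$$
It is invertible for small $t\ne0$.
\end{proof}

\section{Appendix B: construction of joint measurements}

We use Gaussian pointers, as in Arthurs and Kelly \cite{AK}. Let $\varphi^2$ be the centred Gaussian density on $\R^N$ with covariance $\Sigma$, with $\varphi>0$, and let $\mathbb E$ be the corresponding average in $p$. On $L^2(\R^N;\C^n)$ put
$$
Q_h:=i\frac\partial{\partial p_h},\qquad(\Pi\psi)(p):=\varphi(p)e^{-iA(p)}\psi.
$$
Differentiating the exponential gives
$$
Q(x)\Pi=e^{-iA(p)}\big(i\partial_x\varphi+\varphi\,a(p,x)\big),\qquad a(p,x):=\int_0^1e^{itA(p)}A(x)e^{-itA(p)}dt.
$$
So the measurement $(Q,\Pi)$ satisfies
\begin{equation}\label{ptr}
\Pi^*Q(x)\Pi=\mathbb E\,a(p,x),\qquad E(x)^*E(x)=\tfrac14x^T\Sigma^{-1}x+\mathbb E\big(a(p,x)-A(x)\big)^2.
\end{equation}

Biased joint measurements of almost commuting observables, with dimension-free error, go back to Hastings \cite{Has}. A bound for the determinant needs the bias to vanish exactly. We remove it one scale at a time.

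\begin{proposition}\label{dil}
Let $0<\delta\le D^2$. Suppose that $\|A(x)\|\le D$ and $\|[A(x),A(y)]\|\le\delta$ for all unit $x,y$. Then $A$ has a joint measurement such that, for every state $\sigma$,
$$
\Noise_\sigma\le N\delta\,\big(29+8\log_2(D^2/\delta)\big)\,I.
$$
\end{proposition}
\begin{proof}
Say that a measurement has \emph{type} $(\epsilon,\beta)$ if $\|E(x)\|\le\epsilon$ and $\|b(x)\|\le\beta$ for all unit $x$. Take $\Sigma=(s^2/N)I$ with $\delta s^2\le1$. We have
$$
\|[A(x),e^{-iA(p)}]\|\le\delta|p|,\qquad\|a(p,x)-A(x)\|\le\delta|p|/2.
$$
Since $\mathbb E|p|^2=s^2$, it follows from these bounds and (\ref{ptr}) that
\begin{equation}\label{three-est}
\begin{gathered}
\|A(x)\Pi-\Pi A(x)\|\le\delta s,\qquad\|\Pi^*Q(x)\Pi-A(x)\|\le\delta s,\\
\|Q(x)\Pi-\Pi A(x)\|\le\sqrt N/s.
\end{gathered}
\end{equation}
For $s=\delta^{-1/2}$ the measurement $(Q,\Pi)$ therefore has type $(\sqrt{N\delta},\sqrt\delta)$.

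\emph{Halving the bias.} Let $(Y,W)$ have type $(\epsilon,\beta)$ with $0<\beta\le\sqrt\delta$, and let $b$ be its bias. Put $s=\beta/2\delta$ and $q=\beta s\le\frac12$. Let $(Y',W')$ be the elementary measurement of $\frac{1-q}qb$, with the bound $\beta/q=1/s$. Consider the two measurements
$$
M_1=\big(1\otimes Y,\ (1\otimes W)\Pi\big),\qquad M_2=\big(Q\otimes1+1\otimes Y',\ (1\otimes W')\Pi\big).
$$
By (\ref{three-est}) and Lemma \ref{elem}, their errors are at most $\epsilon+\beta/2$ and $2\sqrt N/s$. Their first moments are
$$
\Pi^*(A-b)\Pi\qquad\text{and}\qquad\Pi^*Q\Pi+\tfrac{1-q}q\,\Pi^*b\,\Pi.
$$
Mix them with weights $1-q$ and $q$. The terms containing $b$ cancel exactly, so the new bias is at most $\delta s=\beta/2$. Since $4Nq/s^2=8N\delta$, the mixture has type
$$
\Big(\sqrt{(\epsilon+\beta/2)^2+8N\delta},\ \beta/2\Big).
$$
By induction and the triangle inequality in $\R^2$, after $L$ steps we have type
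$$
\Big(\sqrt{N\delta(8L+1)}+(1-2^{-L})\sqrt\delta,\ 2^{-L}\sqrt\delta\Big).
$$

\emph{The last step.} Take $L=\lceil\log_2(D/\sqrt\delta)\rceil$, so that the bias $b$ is at most $\delta/D$. With weight $q=\delta/D^2$, mix in the elementary measurement of $A+\frac{1-q}qb$. This tuple is bounded by $2D$, so the error of that measurement with respect to $A$ is at most $3\sqrt ND$. The mixture has no bias, and its squared error is at most
$$
2N\delta(8L+1)+2\delta+9N\delta\le N\delta(16L+13).
$$
It remains to use $L\le1+\frac12\log_2(D^2/\delta)$.
\end{proof}

\begin{proposition}\label{two}
For $N=2$ one has $\cE(A)\le\frac14\|[A_1,A_2]\|^2$.
\end{proposition}
\begin{proof}
Couple a single pointer to $A_2$, with $\Sigma=t$ small. The map
$$
B\mapsto\Pi^*B\Pi=\mathbb E\,e^{ipA_2}Be^{-ipA_2}
$$
is ${\rm id}+O(t)$ on $M_{n,sa}$. So there is a self-adjoint $A'=A_1+O(t)$ with $\Pi^*A'\Pi=A_1$. The commuting operators $Y_1=1\otimes A'$ and $Y_2=Q$ give a joint measurement, with
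$$
E_1^*E_1=t\,(i[A_2,A_1])^2+O(t^{3/2}),\qquad E_2^*E_2=\frac1{4t}.
$$
Bound the determinant by the product of its diagonal entries and let $t\to0$.
\end{proof}

The next proof adapts the two-stage method used to attain the Holevo bound \cite{HM}. It also uses the finite de Finetti theorem \cite{CKMR}: the $L$-site marginal of a permutation invariant state on $(\C^n)^{\otimes\ell}$ is within $4n^2L/\ell$, in trace norm, of a mixture of states $\sigma^{\otimes L}$.

\begin{proposition}\label{macro}
Put $\kappa(\sigma):=\|\Omega_\sigma(A)\|_1$. For every $\epsilon>0$ and all large $\ell$, the tuple $A^{(\ell)}$ has a joint measurement such that
$$
\Tr\Noise_\omega\le\ell\,(\max_\sigma\kappa(\sigma)+\epsilon)
$$
for every state $\omega$ on $(\C^n)^{\otimes\ell}$.
\end{proposition}
\begin{proof}
Write $R(M)=\sum_hE_h^*E_h$. If joint measurements are performed on disjoint blocks of sites and their outcomes are added, then the operators $R$ add, by (\ref{EE}).

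\emph{Step 1: one product state.} Fix $\sigma$ and put $\Omega=\Omega_\sigma(A)$. Apply (\ref{ptr}) to $A^{(L)}$ with pointer covariance $\Sigma/L$. The operator $a$ for $A^{(L)}$ is $a(p,x)^{(L)}$, and
$$
a(p,x)=A(x)+\tfrac i2[A(p),A(x)]+O(|p|^2|x|).
$$
Hence the bias is $b^{(L)}$ with $\|b_h\|=O(1/L)$. Moreover $\Tr\sigma(a(p,x)-A(x))=x\cdot\Omega p+O(|p|^2|x|)$. For self-adjoint $X$ one has $\Tr\sigma^{\otimes L}(X^{(L)})^2\le L^2(\Tr\sigma X)^2+L\|X\|^2$. Therefore
$$
\Tr\sigma^{\otimes L}R\le L\Big(\tfrac14\Tr\Sigma^{-1}+\Tr\Omega\Sigma\Omega^T\Big)+O(\sqrt L).
$$
For $\Sigma=(2|\Omega|+2\eta)^{-1}$ the bracket is at most $\kappa(\sigma)+N\eta/2$.

Now mix in, with weight $q=L^{-1/2}$, the sum of elementary measurements of $A+\frac{1-q}qb$ on the single sites. Its squared error with respect to $A^{(L)}$ is $O(L)$. The bias disappears, at the cost $O(\sqrt L)$. So for small $\eta$ and large $L$ we have a joint measurement with
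\begin{equation}\label{loc}
\Tr\sigma^{\otimes L}R<L(\kappa(\sigma)+\epsilon/4).
\end{equation}

\emph{Step 2: all product states.} For a fixed measurement, (\ref{loc}) is an open condition on $\sigma$. By compactness, finitely many open sets $O_i$ cover the states, and each carries a joint measurement $M_i$ satisfying (\ref{loc}) on $O_i$. By repeating them we may give them a common block length $L_0$.

Extend $A$ to a family spanning $M_{n,sa}$, and perform its elementary measurement on each of $m$ sites. In the state $\sigma^{\otimes m}$ the averaged outcomes estimate $\sigma$ with mean square error $O(1/m)$, uniformly in $\sigma$. Using a Lebesgue number of the cover, we can select from them an index $i$ such that $\sigma\notin O_i$ has probability $O(1/m)$. Then perform $M_i$ on $t$ further blocks, and add all the outcomes that refer to $A$.

The first moments of the second stage do not depend on $i$. So this is a joint measurement $M$ on $L=m+tL_0$ sites, and the two stages are uncorrelated in product states. Thus
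$$
\Tr\sigma^{\otimes L}R(M)\le O(m)+tL_0\big(\kappa(\sigma)+\epsilon/4+O(1/m)\big).
$$
Choosing first $m$ and then $t$ large, this is at most $L(\kappa(\sigma)+\epsilon/2)$ for all $\sigma$.

\emph{Step 3: all states.} Permute the $\ell$ sites at random. Apply $M$ to $\lfloor\ell/L\rfloor$ blocks, and elementary measurements to the remaining sites. Then
$$
\Tr\Noise_\omega=\lfloor\ell/L\rfloor\Tr(\omega_LR(M))+O(L),
$$
where $\omega_L$ is the $L$-site marginal of the symmetrization of $\omega$. The de Finetti theorem and Step 2 conclude the proof.
\end{proof}

\section{Appendix C: an obstruction}

For a $C^1$ map $u$ from $\R^2$ to a complex Hilbert space put
$$
J(u):={\rm Im}\langle\partial_1u,\partial_2u\rangle,
$$
the scalar product being linear in its second argument. We show that a joint measurement with small noise produces a Lipschitz map with prescribed $J(u)$, and that such maps need not exist. The next lemma adapts the checkerboard argument of Burago and Kleiner \cite{BK}; see also \cite{McM}, and \cite{Tak} for sums of Jacobians.

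\begin{lemma}\label{bk}
For every $L\ge1$ there are a measurable $f:[0,1]^2\to[-1,1]$ and $\eta>0$ such that no $C^1$ map $u$ with $\|\partial_1u\|,\|\partial_2u\|\le L$ satisfies $\int_{[0,1]^2}|J(u)-f|\le\eta$.
\end{lemma}
\begin{proof}
Put $m=\lceil10^4L^4\rceil$ and $\kappa=1/(2000L^2)$. To a horizontal segment attach the rectangle above it whose height is $1/m$ of its length. Use coordinates in which this rectangle is $[0,m]\times[0,1]$. Rescaling $u$ by the same factor as the coordinates changes neither $L$ nor $J(u)$.

The \emph{pattern} of the rectangle is $\chi(x,y)=(-1)^{\lfloor x\rfloor}$. Divide the rectangle into squares of side $1/m$, and call their bottom edges the \emph{children} of the segment. The rectangles of the children are disjoint and have total area $1$.

Start from $[0,1]\times\{0\}$ and continue for more than $L^2/\kappa$ generations. At each point let $f$ be the pattern of the smallest rectangle containing it, and let $f=0$ outside the rectangles. In the coordinates of any rectangle, $\int|f-\chi|\le2$. There are finitely many rectangles, so for small $\eta$ a map $u$ as in the statement has $\int|J(u)-\chi|\le3$ on each of them.

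The \emph{slope} of a segment is the increment of $u$ along it divided by its length. We claim that a segment of slope $w$ has a child whose slope has squared norm greater than $\|w\|^2+\kappa$. Since slopes are bounded by $L$, iterating the claim gives a contradiction.

On $\mathcal D=[0,m-1]\times[0,1]$ put
$$
\tilde u(x,y)=u(x+1,y),\qquad d=\tilde u-u-w,\qquad c=\tfrac12(\tilde u+u).
$$
In the sense of distributions,
$$
J(\tilde u)-J(u)=\partial_1{\rm Im}\langle d,\partial_2c\rangle-\partial_2{\rm Im}\langle d,\partial_1c\rangle.
$$
Integrate against $\sin\pi x\sin\pi y$, which vanishes on $\partial\mathcal D$. The shift reverses the sign of $\chi$. So the left side gives at least $8(m-1)/\pi^2-6\ge(m-1)/2$ in absolute value. The right side gives at most $2\pi L\int_{\mathcal D}\|d\|$. Hence the mean of $\|d\|$ over $\mathcal D$ is at least $1/(4\pi L)$.

Suppose that the claim is false. In each row of children, the mean $w'$ of the slopes $s$ satisfies $\|w'-w\|\le2L/m$. So the mean of $\|s-w\|^2$ over the row is at most
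$$
\kappa-2{\rm Re}\langle w,w'-w\rangle\le\kappa+4L^2/m.
$$
At a grid point, $d$ is the average of $m$ consecutive vectors $s-w$. Thus the mean of $\|d\|^2$ over the lower left corners of the small squares in $\mathcal D$ is at most $2\kappa+8L^2/m$. Also $d$ is $2L$-Lipschitz in each variable. The mean of $\|d\|$ over $\mathcal D$ is therefore at most
$$
\sqrt{2\kappa+8L^2/m}+4L/m<\frac1{20L},
$$
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}(iv)]
Suppose that such a $K\ge1$ exists. Take $f$ and $\eta$ from Lemma \ref{bk} with $L^2=2^{N+3}K$. Extend $f$ to the torus $(\R/2\pi\mathbb Z)^2$ with $|f|\le1$ and mean zero. Fix $m$ so large that the $m$-th Fej\'er mean $f_m$ satisfies $\int|f_m-f|\le\eta/2$.

\emph{The observables.} On $H=\ell^2(\{1,\dots,m\}^2)$ let $X_1,X_2$ be the multiplications by $k_1,k_2$, and let $F=\{\hat f(k-k')\}$. Then $\|F\|\le1$ and $F$ has zero diagonal. Define self-adjoint matrices $a_1,a_2$ with zero diagonal by
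$$
\big((a_1)_{kk'},(a_2)_{kk'}\big):=-iF_{kk'}\,\frac{(k_2'-k_2,\ k_1-k_1')}{|k-k'|^2}.
$$
The matrices $B_h=X_h+\epsilon a_h$ satisfy $[B_1,B_2]=-i\epsilon F+O(\epsilon^2)$. Put $B_h=0$ for $h\ge3$. Take $N$ anticommuting self-adjoint unitaries $\gamma_h$, and set
$$
A_h:=B_h\oplus\sqrt\epsilon\,\gamma_h.
$$
For small $\epsilon>0$ we have $\|\Omega_\sigma(A)\|_1\le N\epsilon$ on each summand, and hence in every state. So $\Gamma(A)\le\epsilon^N$. By assumption, some joint measurement $(Y,W)$ has $\det\Noise_\omega\le2K\epsilon^N$ for all $\omega$.

\emph{The noise is small in every direction.} Let $\sigma$ be a state on $H$ and let $\tau$ be the maximally mixed state on the second summand. The matrix $V=\Noise_\sigma+\Noise_\tau$ has determinant at most $2^{N+1}K\epsilon^N$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues. Apply Theorem \ref{main} and Lemma \ref{pairs} to the pair $A(x),A(y)$ in the state $\tau$, with $x,y$ orthonormal. This shows that every compression of $V$ to a plane has determinant at least $\epsilon^2$. Hence $\lambda_{N-1}\lambda_N\ge\epsilon^2$ and $\lambda_{N-1}\ge\epsilon$. Since $N\ge3$, we get $\lambda_2\cdots\lambda_N\ge\epsilon^{N-1}$. Therefore
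$$
\Noise_\sigma\le\lambda_1I\le2^{N+1}K\epsilon\,I.
$$

\emph{The map.} For $z\in\R^2$ let $\xi_z\in H$ be the unit vector with entries $e^{-ik\cdot z}/m$. Then $\langle\xi_z,F\xi_z\rangle=f_m(z)$. Put
$$
u(z):=\sqrt{2/\epsilon}\;e^{i(z_1Y_1+z_2Y_2)}W\xi_z.
$$
This map is $C^1$, and
$$
\partial_hu=i\sqrt{2/\epsilon}\;e^{i(z_1Y_1+z_2Y_2)}(E_h+\epsilon Wa_h)\xi_z.
$$
Recall that $W^*E_h=0$. By (\ref{EE}), $E_1^*E_2-E_2^*E_1=-[B_1,B_2]$ on $H$. It follows that, uniformly in $z$,
$$
\|\partial_hu\|^2\le2^{N+2}K+O(\epsilon),\qquad J(u)=f_m+O(\epsilon).
$$
For small $\epsilon$ this contradicts Lemma \ref{bk}.
\end{proof}

\end{document}
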